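\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The sharp Sobolev order for a variational problem\\ in registration of diffusion tensor images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the registration of diffusion tensor images with finite strain reorientation on a bounded Lipschitz domain of $\R^3$, with time-dependent velocities penalized in $H^s$. Han and Zhou found a minimizer with a $C^{1,1/2}$ deformation when $s=3$, the images are bounded and the floating image is continuous a.e. We prove existence for all $s\ge 5/2$ and all $L^2$ images. If the images are bounded and the penalty comes from a smooth elliptic operator, every optimal deformation is a $C^\sigma$ diffeomorphism in the interior for all $\sigma\in(1,s)$. For $1<s<5/2$ there are continuous images with no minimizer among regular flows of homeomorphisms. For incompressible flows on the torus, with the standard $H^s$ norm and bounded images, existence and regularity hold for all $s>1$, and existence can fail for $s=1$.
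\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. A diffusion tensor image is a measurable map from $\Omega$ to the set $SPD(3)$ of symmetric positive definite $3\times3$ matrices. To register a floating image $T$ to a target image $D$ is to deform $T$ by a transformation $h$ of $\Omega$ until it resembles $D$.

In the model of Dupuis, Grenander and Miller \cite{DGM}, the transformation is generated by a velocity field $v_t(x)$. With the time interval normalized to $[0,1]$, the flow and its linearization are
\begin{align}
\dot\eta_t(x)&=v_t(\eta_t(x)),& \eta_0(x)&=x,\label{ode}\\
\dot\Theta_t(x)&=\nabla v_t(\eta_t(x))\,\Theta_t(x),& \Theta_0(x)&=I,\label{lin}
\end{align}
and $h=\eta_1^{-1}$. Tensors have to be rotated as well as moved. The finite strain rule \cite{APBG}, in the form used by Han and Zhou \cite{HZ} after Li et al., reads
\begin{equation}\label{diamond}
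T\diamond h=R\,(T\circ h)\,R^{T},\qquad R=\Rot(J):=J^T(JJ^T)^{-1/2},\qquad J=\Theta_1=\nabla(h^{-1}).
\end{equation}
The problem is to minimize, for a given linear operator $L$,
\begin{equation}\label{H}
H(v)=\int_0^1\|Lv_t\|_{L^2}^2\,dt+\int_\Omega|T\diamond h-D|^2\,dx .
\end{equation}
Han and Zhou \cite[Theorem 1.1]{HZ} showed that a minimizer exists, with $h\in C^{1,1/2}$, if $L$ controls the $H^3_0$ norm, $T$ and $D$ are bounded, and $T$ is continuous a.e. Han \cite{Han} treated a variant with fractional derivatives. An earlier large deformation model for tensors is due to Cao et al.\ \cite{Cao}.

The standard existence theory assumes that the space of velocities embeds in $C^1$, which for $H^s$ means $s>5/2$. Under this assumption scalar $L^2$ images can be matched \cite[Theorem 21]{BH}, and Bruveris and Vialard \cite{BV} proved that the flow is of class $H^s$. The Sobolev embedding then gives H\"older regularity of order $s-3/2$. Rougher velocities have been used for scalar images, with a bound on the divergence \cite{LNOS} or an exponential penalty on the gradient \cite{HC}. The scalar problem requires no convergence of the Jacobian matrices, whereas \eqref{diamond} depends on them nonlinearly. In this paper we determine the orders $s>1$ for which \eqref{H} always has a minimizer. We also show that for bounded images minimality recovers almost all of the $3/2$ derivatives lost in the embedding.

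We first fix the notation. For $s>1$ let $V^s$ be the closure of $C_c^\infty(\Omega;\R^3)$ in $H^s(\R^3;\R^3)$, so that $V^3=[H^3_0(\Omega)]^3$. The operator $L$ maps $V^s$ into an $L^2$ space and satisfies
\begin{equation}\label{coer}
c\|u\|_{H^s}\le\|Lu\|_{L^2}\le C\|u\|_{H^s}.
\end{equation}
We put $\F=L^2(0,1;V^s)$ and $(v,w)_\F=\int_0^1(Lv_t,Lw_t)_{L^2}\,dt$. The matrix norm in \eqref{H} may be the Frobenius norm or the entrywise $\ell^1$ norm of \cite{HZ}. For regularity we use the following condition.
\begin{itemize}
\item[(E)] There is a matrix pseudodifferential operator $A$ on $\R^3$, with symbol in $S^{2s}_{1,0}$ and elliptic over $\Omega$, such that $(Lu,Lw)_{L^2}=\int u\cdot Aw$ for $u,w\in C_c^\infty(\Omega;\R^3)$.
\end{itemize}
It holds for $L=(1-\Delta)^{s/2}$. It also holds for every differential operator of order $s$ with coefficients in $C^\infty(\overline\Omega)$ that satisfies \eqref{coer}, since its principal symbol must be injective.

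A \emph{regular flow} of $v\in\F$ is a continuous map $\eta:[0,1]\times\Omega\to\Omega$ with these properties.
\begin{itemize}
\item[(a)] Each $\eta_t$ is a homeomorphism of $\Omega$. Both $\eta_t$ and $\eta_t^{-1}$ are differentiable a.e.\ and map null sets to null sets.
\item[(b)] For a.e.\ $x$, the curve $t\mapsto\eta_t(x)$ is an absolutely continuous solution of \eqref{ode} along which $\nabla v$ is integrable. For each $t$ we have $\nabla\eta_t=\Theta_t$ a.e.
\end{itemize}
We minimize $H$ over the pairs consisting of a field $v\in\F$ and a regular flow of $v$. For $s\ge5/2$ every $v\in\F$ has exactly one regular flow (Lemma \ref{critical}), so this is minimization over all of $\F$. Our main results are the following.

\begin{thm}\label{A}
Let $s\ge5/2$, and let $L$ satisfy \eqref{coer}.
\begin{itemize}
\item[\bf(i)] For all images $T,D\in L^2(\Omega)$, the functional $H$ has a global minimizer in $\F$. Its deformation $h$ is a homeomorphism of $\Omega$, and $h,h^{-1}\in W^{1,p}(\Omega)$ for all $p<\infty$.
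\item[\bf(ii)] Suppose also that $T,D\in L^\infty(\Omega)$ and that {\rm(E)} holds. Then for every minimizer, $h$ and all the maps $\eta_t$ are diffeomorphisms of $\Omega$ of class $C^\sigma_{\rm loc}$, for every noninteger $\sigma\in(1,s)$.
\end{itemize}
\end{thm}

For $s=3$, part (i) removes the continuity and boundedness assumptions of \cite{HZ}. Part (ii) raises the interior regularity from $C^{1,1/2}$ to $C^{2,\beta}$ for all $\beta<1$. For $s=5/2$ the fields in $\F$ need not be Lipschitz, and (ii) still gives $C^{2,\beta}$ for all $\beta<1/2$. The order $5/2$ cannot be lowered.

\begin{thm}\label{B}
Let $1<s<5/2$, and let $L$ satisfy \eqref{coer}. There are a constant image $T$ and an image $D\in C(\overline\Omega;SPD(3))$ such that no field with a regular flow attains the infimum of $H$.
\end{thm}

The obstruction is compression of volume, and the threshold drops when compression is forbidden. In the \emph{incompressible problem} we take $\Omega=\mathbb T^3=\R^3/\mathbb Z^3$ and $L=(1-\Delta)^{s/2}$ with $s\ge1$, and $\F$ consists of the divergence-free fields in $L^2(0,1;H^s(\mathbb T^3))$. By \cite{DL}, each $v\in\F$ has a measure-preserving flow $\eta$, unique up to null sets. The inverse $h$ of $\eta_1$ is the time-one map of the reversed field $\check v_t=-v_{1-t}$. We define $H$ by \eqref{diamond} and \eqref{H} with $J=\Theta_1$; see \cite{LL} for the sense in which this is the derivative of $\eta_1$.

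\begin{thm}\label{C}
Consider the incompressible problem.
\begin{itemize}
\item[\bf(i)] If $s>1$ and $T,D\in L^\infty(\mathbb T^3)$, then $H$ has a global minimizer. After modification on a null set, the flow of every minimizer consists of $C^\sigma$ diffeomorphisms of $\mathbb T^3$, for every noninteger $\sigma\in(1,s)$, and $\nabla\eta_t=\Theta_t$ a.e.
\item[\bf(ii)] If $s=1$, there are constant images $T,D$ for which $H$ has no minimizer.
\end{itemize}
\end{thm}

\begin{rem}
The theorems also hold with the convention $J=\nabla h$ in \eqref{diamond}. The positive results treat $\eta_1$ and $h$ symmetrically. In the counterexamples $T$ is constant, so time reversal exchanges the two conventions. We do not know whether $D$ can be smooth in Theorem \ref{B}, and we do not claim that the range $\sigma<s$ is optimal.
\end{rem}

Several ingredients come from earlier work. Lemma \ref{lag} is a higher order version of the Lusin--Lipschitz estimate of Crippa and De Lellis \cite{CDL}. The Sobolev regularity in Lemma \ref{critical} is of the kind proved in \cite{ANS,BN} for fields with exponentially integrable gradient. Lemma \ref{tube} adapts the comparison argument for almost minimizers \cite{Anz} to tubes around a trajectory. Lemma \ref{cheap} uses the rescaling argument of Bauer and Maor \cite{BM}, and Lemma \ref{repair} is in the spirit of Alberti's Lusin theorem for gradients \cite{Alb}.

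\section{Preliminary results}

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $S_n$ be the Fourier multiplier $\chi(2^{-n}\xi)$, and put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. We write $\avg_B$ for the mean value over $B$. Fix $\sigma=k+\beta\in(1,s)$, with $k$ an integer and $0<\beta<1$, and define
\[
u_j^*(x)=\max_{0\le i\le k+1}2^{-ij}\sup_{|y-x|\le2^{1-j}}|\nabla^i\Delta_ju(y)|,\qquad \M u=\sum_{j\ge0}2^{j\sigma}u_j^*.
\]
The function $\Delta_ju$ is reproduced by convolution with a Schwartz function at scale $2^{-j}$. Therefore
\begin{equation}\label{repr}
u_j^*(x)\le C\sum_{l\ge0}2^{-l}\avg_{B(x,2^{l-j})}|\Delta_ju|,\qquad\text{and hence}\qquad\|\M u\|_{L^2}\le C\|u\|_{H^s}.
\end{equation}
Let $|x'-x|,|y'-y|\le2^{-n}$, $0\le i\le k$, $0\le b\le1$ and $i+b\le\sigma$. Then
\begin{equation}\label{pt}
|\nabla^iS_nu(x')|\le\M u(x),\qquad
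|\nabla^iS_nu(x')-\nabla^iS_nu(y')|\le|x'-y'|^b\big(\M u(x)+\M u(y)\big).
\end{equation}
For the second bound, apply the mean value theorem to $\nabla^i\Delta_ju$ if $|x'-y'|\le2^{-j}$, and the triangle inequality otherwise. We use the representatives $u=\lim S_nu$ and $\nabla u=\lim\nabla S_nu$. Wherever $\M u$ is finite they satisfy
\begin{equation}\label{tail}
|u-S_nu|\le2^{-n\sigma}\M u,\qquad|\nabla u-\nabla S_nu|\le2^{-n\beta}\M u.
\end{equation}

For $v\in\F$ let $\eta^n$ be the flow on $\R^3$ of the spatially smooth field $S_nv$. For a solution of \eqref{ode} put
\[
G(x)=\int_0^1\M v_t(\eta_t(x))\,dt.
\]

\begin{lemma}\label{lag}
Let $s>1$ and $N>0$. There are $n_0$ and $C$, depending only on $N$ and $\sigma$, with the following property. If $\eta_t(x)$ and $\eta_t(y)$ solve \eqref{ode} and $G(x),G(y)\le N$, then for $n\ge n_0$, $t\in[0,1]$ and $1\le i\le k$:
\begin{itemize}
\item[\bf(i)] $|\eta^n_t(x)-\eta_t(x)|+|\nabla\eta^n_t(x)-\Theta_t(x)|\le C2^{-n\beta}$;
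\item[\bf(ii)] $C^{-1}|x-y|\le|\eta^n_t(x)-\eta^n_t(y)|\le C|x-y|$ and $|(\nabla\eta^n_t(x))^{-1}|\le C$;
\item[\bf(iii)] $|\nabla^i\eta^n_t(x)|\le C$ and $|\nabla^i\eta^n_t(x)-\nabla^i\eta^n_t(y)|\le C|x-y|^\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $g_x(t)=\M v_t(\eta_t(x))$ and $\delta(t)=|\eta^n_t(x)-\eta_t(x)|$. As long as $\delta\le2^{-n}$, \eqref{pt} and \eqref{tail} give $\dot\delta\le2g_x\delta+2^{-n\sigma}g_x$, so $\delta\le Ne^{2N}2^{-n\sigma}$. Since $\sigma>1$, this is less than $2^{-n}$ for $n\ge n_0$. By continuity the bound holds on all of $[0,1]$.

We may thus use \eqref{pt} with $x'=\eta^n_t(x)$ and $y'=\eta^n_t(y)$. Together with \eqref{tail} it gives
\[
|\nabla S_nv_t(\eta^n_t(x))|\le g_x,\qquad|\nabla S_nv_t(\eta^n_t(x))-\nabla v_t(\eta_t(x))|\le3\cdot2^{-n\beta}g_x,
\]
\[
\big|\tfrac{d}{dt}\log|\eta^n_t(x)-\eta^n_t(y)|\big|\le g_x+g_y\qquad(x\ne y).
\]
Now (i) and (ii) follow from Gronwall's inequality. For (iii), differentiate the flow equation:
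\[
\tfrac{d}{dt}\nabla^i\eta^n=\nabla S_nv(\eta^n)\nabla^i\eta^n+\sum_{l=2}^i\nabla^lS_nv(\eta^n)\,P_{il}(\nabla\eta^n,\dots,\nabla^{i-1}\eta^n),
\]
where the $P_{il}$ are universal polynomials. By \eqref{pt} and (ii), the coefficients $\nabla^lS_nv(\eta^n)$, $1\le l\le k$, have norm at most $N$ in $L^1(0,1)$. Their values at $x$ and $y$ differ by at most $C|x-y|^\beta$ in $L^1(0,1)$. Gronwall's inequality and induction on $i$ give (iii).
\end{proof}

\begin{lemma}\label{critical}
Let $s\ge5/2$ and $\|v\|_\F\le M$. Then exactly one integral curve of $v$ passes through each $(t,x)$, the resulting flow is regular, and $\eta_t^{\pm1}\in W^{1,p}(\Omega)$ for all $p<\infty$. Moreover, for $x,y\in\Omega$, $t,t'\in[0,1]$, $0<\eps<1$ and $f\in L^2$,
\begin{gather}
|\eta_t(x)-\eta_t(y)|\le C_{M,\eps}|\eta_{t'}(x)-\eta_{t'}(y)|^{1-\eps},\label{holder}\\
\int_\Omega|f|\circ\eta_t\,dx\le C_M\|f\|_{L^2}.\label{comp}
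\end{gather}
\end{lemma}

\begin{proof}
Let $\omega(r)=r\sqrt{\log(e+1/r)}$. Fourier inversion and the inequalities of H\"older and Hausdorff--Young give the standard bounds
\[
|u(x)-u(y)|\le C\|u\|_{H^{5/2}}\,\omega(|x-y|),\qquad\|\nabla u\|_{L^p}\le C\sqrt p\,\|u\|_{H^{5/2}}\quad(p\ge2).
\]
The choice $p=2\log(e+1/|E|)$ yields $\int_E|\nabla u|\le C\|u\|_{H^{5/2}}\,\omega(|E|)$. By Osgood's theorem, integral curves are unique and form a flow of homeomorphisms. This flow fixes the complement of $\Omega$, where $v$ vanishes. Since $S_nv\to v$ in $L^1(0,1;L^\infty)$, Osgood's lemma also gives $\eta^n\to\eta$ uniformly.

Suppose that $m(t)>0$ and $|\dot m|\le C\|v_t\|_{H^s}\,\omega(m)$. Then $z=\sqrt{\log(e+1/m)}$ satisfies $|\dot z|\le C\|v_t\|_{H^s}$. Hence $|\log(m(t)/m(t'))|\le C_M(1+z(t'))$, and so
\[
m(t)\le C_{M,\eps}\,m(t')^{1-\eps}\qquad\text{if }m(t')\le1+\operatorname{diam}\Omega.
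\]
For $m=|\eta_t(x)-\eta_t(y)|$ this is \eqref{holder}. The same differential inequality holds for the volume of a set transported by $\eta^n$. Thus the density $\mu$ of $(\eta^n_t)_\#(1_\Omega\,dx)$ satisfies $\int_E\mu\le C|E|^{3/4}$ for all $E$. It follows that $|\{\mu>a\}|\le Ca^{-4}$. As $\int\mu=|\Omega|$, we get $\|\mu\|_{L^2}\le C$. This proves \eqref{comp} for $\eta^n$, and then for $\eta$ by weak convergence of the image measures.

Put $I_n=\int_0^1|\nabla S_nv_t|\circ\eta^n_t\,dt$. By \eqref{comp} for $\eta^n$,
\[
\|I_n\|_{L^p(\Omega)}\le C\int_0^1\|\nabla S_nv_t\|_{L^{2p}}\,dt\le C\sqrt p\qquad(p\ge1).
\]
Expanding the exponential, we see that $|\nabla\eta^n_t|\le Ce^{I_n}$ is bounded in every $L^p(\Omega)$, $p<\infty$. By \eqref{repr} and \eqref{comp}, $G$ is finite a.e., so $\nabla\eta^n_t\to\Theta_t$ a.e.\ by Lemma \ref{lag}. Hence $\eta_t\in W^{1,p}$ and $\nabla\eta_t=\Theta_t$. Time reversal gives $\eta_t^{-1}\in W^{1,p}$. Finally, continuous $W^{1,p}$ maps with $p>3$ are differentiable a.e.\ and map null sets to null sets.
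\end{proof}

We write $\eta[v]$, $\eta^n[v]$ and $\Theta[v]$ when the field has to be specified.

\begin{lemma}\label{stab}
Let $s>1$ and $v^m\rightharpoonup v$ in $\F$. Suppose that the flows of $v^m$ and $v$ satisfy \eqref{comp} with a common constant. Then $\eta_1[v^m]\to\eta_1[v]$ and $\Theta_1[v^m]\to\Theta_1[v]$ in measure. Moreover, $T\circ\eta_1[v^m]\to T\circ\eta_1[v]$ in measure for every image $T$.
\end{lemma}

\begin{proof}
For each of these fields, \eqref{repr} and \eqref{comp} give $|\{G>N\}|\le C/N$. By Lemma \ref{lag}(i), $(\eta^n_1,\nabla\eta^n_1)\to(\eta_1,\Theta_1)$ in measure, uniformly in $m$. For the first claim it is therefore enough to let $m\to\infty$ with $n$ fixed.

The fields $S_nv^m$ are bounded in $L^2(0,1;C^2_b)$. By weak convergence, the integrals
\[
\int_0^tS_n(v^m_r-v_r)\big(\eta^n_r[v](x)\big)\,dr
\]
tend to $0$ for every $(t,x)$, and they are uniformly bounded. Gronwall's inequality gives $\eta^n_1[v^m]\to\eta^n_1[v]$ pointwise. The second derivatives of these maps are bounded uniformly in $m$, so the gradients converge as well.

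For the last claim, Lusin's theorem gives a uniformly continuous map that equals $T$ outside a set of measure $\delta$. By \eqref{comp}, the preimages of that set under all the maps $\eta_1$ have measure at most $C\delta^{1/2}$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

The next lemma is the source of the additional regularity. Call $w\in\F$ a \emph{$\rho$-perturbation} along a curve $\gamma$ if $\supp w_t\subset\overline B(\gamma(t),\rho)$ for a.e.\ $t$.

\begin{lemma}\label{tube}
Assume {\rm(E)}. Let $\Sigma\subset\Omega$ be compact, $0<r_0<\min\{1/4,\operatorname{dist}(\Sigma,\partial\Omega)\}$ and $0<3\eps<\min\{1,s-\sigma\}$. Let $\|v\|_\F\le M$, and let $\gamma:[0,1]\to\Sigma$ be continuous. Suppose that
\begin{equation}\label{almost}
|(v,w)_\F|\le\Lambda\rho^{3/2-\eps}\|w\|_\F
\end{equation}
for all $\rho\le r_0$ and all $\rho$-perturbations $w$ along $\gamma$. Then
\begin{gather}
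\int_0^1\avg_{B(\gamma(t),r)}|\Delta_jv_t|\,dt\le C(1+\Lambda)2^{-j(s-3\eps)}\qquad(j\ge0,\ r\ge2^{-j}),\label{freq}\\
\int_0^1\M v_t(\gamma(t))\,dt\le C(1+\Lambda),\label{Gbound}
\end{gather}
where $C$ is independent of $\gamma$, $\Lambda$, $j$ and $r$.
\end{lemma}

\begin{proof}
By \eqref{repr}, \eqref{freq} implies \eqref{Gbound}. Put $\rho=4r2^{j\eps}$. If $\rho>r_0$, then $r\ge c2^{-j\eps}$, and \eqref{freq} follows from the Cauchy--Schwarz inequality and $\|\Delta_jv_t\|_{L^2}\le C2^{-js}\|v_t\|_{H^s}$.

Now let $\rho\le r_0$, which forces $j\ge1$. Let $f_t$ equal $|B(0,r)|^{-1}\Delta_jv_t/|\Delta_jv_t|$ at the points of $B(\gamma(t),r)$ where $\Delta_jv_t\neq0$, and let it be zero elsewhere. Then
\[
\avg_{B(\gamma(t),r)}|\Delta_jv_t|=\int v_t\cdot\Delta_jf_t,\qquad\|f_t\|_{L^1}\le1,\qquad\|f_t\|_{L^2}\le Cr^{-3/2}.
\]
Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on the $r_0$-neighbourhood of $\Sigma$. The parametrix construction \cite[\S18.1]{Hor} gives an operator $P$ with symbol in $S^{-2s}_{1,0}$ such that $AP-\zeta$ has symbol in $S^{-\infty}$. Integration by parts in the frequency variable shows that the kernel of $P\Delta_j$ satisfies
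\begin{equation}\label{kernel}
|\nabla_x^ik_j(x,y)|\le C_{i,N}2^{j(3-2s+i)}(1+2^j|x-y|)^{-N}\qquad\text{for all }i,N.
\end{equation}
Define
\[
z_t=P\Delta_jf_t,\qquad\chi_t(x)=\chi\big(2(x-\gamma(t))/\rho\big),\qquad w_t=\chi_tz_t.
\]
Then $w$ is a $\rho$-perturbation along $\gamma$. The supports of $f_t$ and $1-\chi_t$ are at distance at least $\rho/4\ge2^{j\eps-j}$. By \eqref{kernel}, $z_t-w_t$ is therefore $O(2^{-jN})$ in every Sobolev norm, for every $N$. The same holds in $L^2$ for $(1-\zeta)\Delta_jf_t$, by separation of supports, and for $(AP-\zeta)\Delta_jf_t$, since $AP-\zeta$ is smoothing. Consequently
\[
\|Aw_t-\Delta_jf_t\|_{L^2}\le C2^{-js},\qquad
\|w_t\|_{H^s}\le C\|\Delta_jf_t\|_{H^{-s}}+C2^{-js}\le C2^{-js}r^{-3/2}.
\]
By (E) and \eqref{almost}, the left side of \eqref{freq} is at most
\[
|(v,w)_\F|+C2^{-js}\le C\big(\Lambda\rho^{3/2-\eps}r^{-3/2}+1\big)2^{-js}.
\]
Since $\rho\ge2^{-j}$, we have $\rho^{3/2-\eps}r^{-3/2}\le C2^{5j\eps/2}$, and \eqref{freq} follows.
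\end{proof}

In the remaining three lemmas $1<s<5/2$, and we put $\alpha=5/2-s>0$. If finitely many fields are run one after another, with durations proportional to their norms in $\F$, the resulting field has the sum of these norms as its norm.

\begin{lemma}\label{cheap}
Let $B(z_i,2\rho)$, $1\le i\le n$, be disjoint balls in $\Omega$, and let $U=\bigcup_iB(z_i,\rho)$. Let $\psi$ be the time-one map of a smooth field compactly supported in $U$. Then $\psi$ is the time-one map of a field $u$, smooth and compactly supported in $\Omega$ and piecewise smooth in time, with
\[
\|u\|_\F\le C\sqrt n\,\rho^\alpha .
\]
The constant depends only on $\Omega$, $s$ and $L$.
\end{lemma}

\begin{proof}
Let $r_l=2^{-l}\rho$ and
\[
u^l(y)=-\log2\,\sum_i(y-z_i)\,\chi\big((y-z_i)/r_l\big).
\]
On each ball $B(z_i,r_l)$, the time-one map of $u^l$ is the homothety of ratio $1/2$. The summands have disjoint supports, so $\|u^l\|_{H^a}\le C\sqrt n\,r_l^{5/2-a}$ for $a=0$ and $a=3$. By interpolation this holds for $a=s$.

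Run $u^0,\dots,u^{m-1}$ in turn, and call the resulting map $\kappa$. The total norm is at most $C\sqrt n\rho^\alpha$, because $\alpha>0$. The map $\kappa\psi\kappa^{-1}$ is generated by the given field, rescaled by $2^{-m}$ about each $z_i$. This rescaled field has norm at most $C_\psi2^{-m\alpha}$. Write $\psi=\kappa^{-1}\circ(\kappa\psi\kappa^{-1})\circ\kappa$ and take $m$ large.
\end{proof}

\begin{lemma}\label{repair}
Let $\eta$ be a regular flow, $t\in[0,1]$, $U\subset\Omega$ open, and $O:\Omega\to SO(3)$ continuous. There are time-one maps $\psi_m$ of smooth fields compactly supported in $U$ such that the maps $g_m=\eta_1\circ\eta_t^{-1}\circ\psi_m\circ\eta_t$ satisfy
\[
\Rot(\nabla g_m)\to O\qquad\text{in measure on }\eta_t^{-1}(U).
\]
\end{lemma}

\begin{proof}
Put $X=(\nabla\eta_t)\circ\eta_t^{-1}$, $Y=\nabla(\eta_1\circ\eta_t^{-1})$ and $\tilde O=O\circ\eta_t^{-1}$. By \eqref{lin}, $X$ and $Y$ have positive determinant a.e. The finite measure $(\eta_t)_\#dx$ is absolutely continuous. So it suffices to make the bounded function
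\[
F_\psi(y)=\big|\Rot\big(Y(\psi(y))\,\nabla\psi(y)\,X(y)\big)-\tilde O(y)\big|
\]
arbitrarily small in $L^1(U)$.

Fix $\delta\in(0,1)$. Let $y_0\in U$ be a point where $X$ and $Y$ are approximately continuous and have positive determinant. Put $\Pi=Y(y_0)^{-1}\tilde O(y_0)^TX(y_0)^{-1}$. Join $I$ to $\Pi$ by a smooth path of invertible matrices, parametrized by $\tau\in[0,1]$, and multiply it by $e^{-C\tau}$ with $C$ large. This gives a path $\Pi_\tau$ of operator norm at most $1$ from $I$ to $c\Pi$, with $c>0$.

Multiply the linear field $\dot\Pi_\tau\Pi_\tau^{-1}(y-y_0)$ by a cutoff supported in $B(y_0,r)$ and equal to $1$ on $B(y_0,(1-\delta)r)$. On the smaller ball its time-one map is $\psi(y)=y_0+c\Pi(y-y_0)$. The matrix $c\Pi$ does not depend on $r$, and $\Rot(c\tilde O(y_0)^T)=\tilde O(y_0)$. Approximate continuity therefore gives $\avg_{B(y_0,r)}F_\psi\le C\delta$ for all small $r$, with an absolute constant $C$.

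By Vitali's theorem, finitely many disjoint such balls, compactly contained in $U$, cover $U$ up to measure $\delta$. The sum of their fields generates a map $\psi$ with $\int_UF_\psi\le C\delta$.
\end{proof}

For $j\ge0$ let $\mathcal Q_j$ be the family of dyadic cubes $Q$ of side $2^{-j}$ whose concentric dilate $4Q$ lies in $\Omega$.

\begin{lemma}\label{trace}
On the space of functions $f\in H^{s-1}(\R^3)$ that vanish outside $\Omega$ there are seminorms $a_j$, with $\sum_ja_j(f)^2\le C\|f\|_{H^{s-1}}^2$, such that the following holds. Let $K\ge1$, and let $\nu\le2^K\,dx$ be a nonnegative measure on $\Omega$ with
\begin{equation}\label{pack}
\nu(Q_1\cup\dots\cup Q_n)\le\sqrt n\,2^{-j\alpha}\qquad\text{for all $j$, $n$ and }Q_1,\dots,Q_n\in\mathcal Q_j.
\end{equation}
Then, with $C$ depending only on $\Omega$ and $s$,
\[
\int|f|\,d\nu\le C\sum_{j\le K/(s-1)}\sqrt{j+1}\,a_j(f)+C\|f\|_{H^{s-1}}.
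\]
\end{lemma}

\begin{proof}
On each $Q\in\mathcal Q_j$ let $f^j$ be the $L^2(Q)$ projection of $f$ onto affine functions, and put $f^j=0$ elsewhere. We claim that for every $F\in H^2(\R^3)$,
\begin{equation}\label{approx}
\|f-f^j\|_{L^2}\le C\big(\|f-F\|_{L^2}+4^{-j}\|\nabla^2F\|_{L^2}\big).
\end{equation}
Let $Q$ be a dyadic cube of side $2^{-j}$ that meets $\Omega$, and let $\pi$ be affine. If $Q\in\mathcal Q_j$, then $\|f-f^j\|_{L^2(Q)}\le\|f-\pi\|_{L^2(6Q)}$. Otherwise $4Q$ meets $\partial\Omega$. Since $\Omega$ is Lipschitz, $6Q$ then contains a ball $B$ of radius $c2^{-j}$ on which $f=0$, and
\[
\|\pi\|_{L^2(6Q)}\le C\|\pi\|_{L^2(B)}\le C\|f-\pi\|_{L^2(6Q)}.
\]
In both cases $\|f-f^j\|_{L^2(Q)}\le C\|f-\pi\|_{L^2(6Q)}$. Choose $\pi$ by the Poincar\'e inequality for $F$ on $6Q$ and sum the squares over $Q$. This proves \eqref{approx}.

Take $F=S_jf$. Since $0<s-1<2$, Plancherel's theorem gives
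\[
\sum_j4^{j(s-1)}\|f-f^j\|_{L^2}^2\le C\int|\hat f|^2\sum_j4^{j(s-1)}\min\{1,2^{-4j}|\xi|^4\}\,d\xi\le C\|f\|_{H^{s-1}}^2.
\]
Put $f^{-1}=0$, $d_j=f^j-f^{j-1}$ and $a_j(f)=2^{j(s-1)}\|d_j\|_{L^2}$. Then $f=\sum_jd_j$ in $L^2$, and $\sum a_j(f)^2$ has the stated bound. The children of a cube in $\mathcal Q_{j-1}$ belong to $\mathcal Q_j$. So $d_j$ is affine on each cube of $\mathcal Q_j$ and vanishes elsewhere.

By \eqref{pack}, the $n$-th largest of the numbers $\nu(Q)$, $Q\in\mathcal Q_j$, is at most $n^{-1/2}2^{-j\alpha}$. There are at most $8^j|\Omega|$ of them, so $\sum_Q\nu(Q)^2\le C(j+1)4^{-j\alpha}$. Hence
\[
\int|d_j|\,d\nu\le C2^{3j/2}\sum_Q\|d_j\|_{L^2(Q)}\,\nu(Q)\le C\sqrt{j+1}\,a_j(f).
\]
For $j>K/(s-1)$ we use instead $\int|d_j|\,d\nu\le C2^{K-j(s-1)}a_j(f)$ and sum the geometric series.
\end{proof}

\section{Proof of Theorem \ref{A}}

\noindent{\bf(i)} Since $H(0)<\infty$, a minimizing sequence $v^m$ is bounded in $\F$. We may assume that $v^m\rightharpoonup v$. Apply Lemmas \ref{critical} and \ref{stab} to $v^m$ and to the reversed fields $\check v^m$, whose time-one maps are the deformations $h_m$. We obtain $\Theta_1[v^m]\to\Theta_1[v]$ and $T\circ h_m\to T\circ h$ in measure, and hence a.e.\ along a subsequence.

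The map $\Rot$ is continuous on invertible matrices, so $T\diamond h_m\to T\diamond h$ a.e. Fatou's lemma and weak lower semicontinuity of the norm give $H(v)\le\liminf H(v^m)$. Thus $v$ is a minimizer. The properties of $h$ follow from Lemma \ref{critical}.

\medskip
\noindent{\bf(ii)} Let $v$ be a minimizer and $B\subset\Omega$ a closed ball. The set $\Sigma=\{\eta_t(x):t\in[0,1],\,x\in B\}$ is compact in $\Omega$. Choose $r_0$ and $\eps$ as in Lemma \ref{tube}. Fix $x_0\in B$, put $\gamma(t)=\eta_t(x_0)$, and let $w$ be a $\rho$-perturbation along $\gamma$ with $\rho\le r_0$. The particles that can be affected by $w$ form the set
\begin{equation}\label{Z}
Z=\{x:|\eta_t(x)-\gamma(t)|\le\rho\text{ for some }t\in[0,1]\}.
\end{equation}
By \eqref{holder}, both $Z$ and $\eta_1(Z)$ lie in balls of radius $C\rho^{1-2\eps/3}$.

Let $a\in\R$. Trajectories of $v$ that start outside $Z$ are also trajectories of $v+aw$. By uniqueness, replacing $v$ by $v+aw$ changes $\eta_1$ and $\nabla\eta_1$ only on the closed set $Z$. Likewise it changes $h$ and $\nabla h$ only on $\eta_1(Z)$. Since $R$ is orthogonal and the images are bounded, the integrand $|T\diamond h-D|^2$ has a bound independent of the field. Therefore
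\[
0\le H(v+aw)-H(v)\le2a(v,w)_\F+a^2\|w\|_\F^2+C\big(|Z|+|\eta_1(Z)|\big).
\]
Optimizing in $a$ gives
\begin{equation}\label{disc}
|(v,w)_\F|\le C\big(|Z|+|\eta_1(Z)|\big)^{1/2}\|w\|_\F .
\end{equation}
So \eqref{almost} holds with $\Lambda$ independent of $x_0$, and Lemma \ref{tube} shows that $G$ is bounded on $B$.

By Lemma \ref{lag}, the maps $\eta^n_t$ are bounded in $C^\sigma(B)$ for large $n$, their inverse Jacobian matrices are bounded, and $\eta^n_t\to\eta_t$. Hence $\eta_t\in C^\sigma(B)$ and $\nabla\eta_t$ is invertible on $B$. Since $\eta_t$ is a homeomorphism and $B$ is arbitrary, the inverse function theorem gives $\eta_t^{\pm1}\in C^\sigma_{\rm loc}(\Omega)$.\qed

\section{Proof of Theorem \ref{B}}

We show that a minimizing flow has controlled derivatives on most of the set where the images are mismatched. We then choose a target that is too rough for this to be compatible with a small mismatch.

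Fix a ball $B_0$ whose double lies in $\Omega$, and a closed cube $Q_0\subset B_0$ with sides parallel to the axes. For $\lambda\ge1$ and $\theta\in C_c(B_0;[0,1])$ put
\[
q=(\sqrt{1-\theta},\sqrt\theta,0)^T,\qquad T=\lambda(I+e_1\otimes e_1),\qquad D=\lambda(I+q\otimes q).
\]
Let $O(x)$ be the rotation about $e_3$ with $O(x)e_1=q(x)$. For any regular flow,
\[
H(v)=\|v\|_\F^2+\lambda^2\int_\Omega W\,dx,\qquad W=|Re_1\otimes Re_1-q\otimes q|^2.
\]
The function $W$ is bounded by an absolute constant and vanishes where $R=O$. Looking at the $(2,2)$ entry, we see that
\begin{equation}\label{entry}
W\ge|p-\theta|^2,\qquad p=(R_{21})^2.
\end{equation}
In Steps 1--3, \emph{all constants are independent of $\lambda$ and $\theta$}. Lemmas \ref{cheap} and \ref{repair}, applied to the trivial flow and $U=B_0$, give
\begin{equation}\label{inf}
\inf H\le C_0.
\end{equation}
Suppose that $(v,\eta)$ is a minimizer. Then $\|v\|_\F^2\le C_0$.

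\medskip
\noindent{\bf Step 1. The mismatch does not concentrate.}
Let $\nu_t=(\eta_t)_\#(W\,dx)$. Take $U$ as in Lemma \ref{cheap}, and let $b=C\sqrt n\rho^\alpha$ be the bound given there. Stop the flow at time $t$, carry out the map $\psi_m$ of Lemma \ref{repair} by the field of Lemma \ref{cheap}, and then resume. By the chain rule the new flow is regular, and its endpoint is $g_m$.

If a fraction $\delta$ of the unit time interval is allotted to the inserted field, the squared norm of the new field is at most $\|v\|_\F^2/(1-\delta)+b^2/\delta$. The infimum of this expression over $\delta$ is $(\|v\|_\F+b)^2$. The mismatch is unchanged outside $\eta_t^{-1}(U)$, and its integral over that set tends to $0$ as $m\to\infty$. Minimality gives
\[
\lambda^2\nu_t(U)\le2b\|v\|_\F+b^2.
\]
Since also $\nu_t(U)\le C_0$, we conclude that $\nu_t(U)\le C\sqrt n\rho^\alpha$.

A cube of $\mathcal Q_j$ lies in the concentric ball of radius $2^{-j}$. The family $\mathcal Q_j$ splits into $64$ subfamilies in each of which the doubles of these balls are disjoint. Hence $\nu_t/C$ satisfies \eqref{pack} for every $t$.

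\medskip
\noindent{\bf Step 2. Little mismatch is strongly compressed.}
For $K\ge1$ put
\[
E_{K,t}=\{x:\det\Theta_r(x)\ge2^{-K}\text{ for all }r\le t\},\qquad m(K)=\int_{\Omega\setminus E_{K,1}}W\,dx.
\]
The area formula gives
\begin{equation}\label{area}
(\eta_t)_\#(1_{E_{K,t}}\,dx)\le2^K\,dx.
\end{equation}
So Lemma \ref{trace} applies to a fixed multiple of the measure $\nu^K_t=(\eta_t)_\#(1_{E_{K,t}}W\,dx)\le\nu_t$.

By Liouville's formula, $\frac{d}{dt}\log\det\Theta_t=\dv v_t\circ\eta_t$. Integrating up to the time at which $x$ leaves $E_{K,t}$, we find for a.e.\ $x\notin E_{K,1}$ that
\[
K\log2\le\int_0^11_{E_{K,t}}(x)\,|\dv v_t|(\eta_t(x))\,dt.
\]
Multiply by $W$, integrate in $x$, and use Lemma \ref{trace}. This gives
\[
K\,m(K)\le C\int_0^1\!\!\int|\dv v_t|\,d\nu^K_t\,dt\le C\sum_{j\le K/(s-1)}\sqrt{j+1}\,A_j+C,
\]
where $A_j=\int_0^1a_j(\dv v_t)\,dt$ and $\sum_jA_j^2\le C$.

Put $K_i=2^{2^i}$, so that $K_i=K_{i-1}^2$. For $i\ge1$ let $b_i^2$ be the sum of $A_j^2$ over the range $K_{i-1}<(s-1)j\le K_i$. Apply the Cauchy--Schwarz inequality separately to this range and to the smaller $j$. We obtain
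\[
m(K_i)\le C\big(b_i+K_{i-1}^{-1}\big).
\]
The ranges are disjoint, so $\sum_im(K_i)^2\le C$. Since $m$ is nonincreasing,
\begin{equation}\label{decay}
m(K_i)\le Ci^{-1/2}.
\end{equation}

\medskip
\noindent{\bf Step 3. A uniform estimate for the rotation.}
By \eqref{repr} and \eqref{area}, $\int_{E_{K,1}}G\le C2^K$. The sets $E_{K,1}$ exhaust $\Omega$ up to a null set, so $G<\infty$ a.e. Together with \eqref{decay}, the same bound gives
\begin{equation}\label{varpi}
\int_{\{G>N\}}W\,dx\le\varpi(N):=C\inf_{i\ge1}\big(i^{-1/2}+2^{K_i}/N\big),\qquad\lim_{N\to\infty}\varpi(N)=0.
\end{equation}
Discard the null set where \eqref{ode} fails. By Lemma \ref{lag}, on $\{G\le N\}$ the map $\Theta_1$ is $\beta$-H\"older and takes values in a compact set of invertible matrices. The map $\Rot$ is Lipschitz on that set. Thus
\begin{equation}\label{pH}
|p(x)-p(y)|\le C_N|x-y|^\beta\qquad\text{if }G(x),G(y)\le N.
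\end{equation}
Neither $\varpi$ nor $C_N$ depends on $\lambda$, $\theta$ or the minimizer.

\medskip
\noindent{\bf Step 4. Choice of the images.}
Put $c_1=1/2$ and $c_{l+1}=2^{-l}c_l/20$. Choose $N_l\to\infty$ with
\[
\varpi(N_l)\le2^{-l-2}c_{l+2}^2|Q_0|.
\]
We define functions $\theta_l$ of $x_1$ inductively. Divide the first side of $Q_0$ into equal intervals whose length $\ell_l$ satisfies
\[
C_{N_l}\ell_l^\beta+\ell_l\operatorname{Lip}(\theta_1+\dots+\theta_{l-1})\le c_{l+1}.
\]
Let $\theta_l$ be the periodic continuous function that is affine on these intervals and equals $0$ and $c_l$ alternately at their endpoints. Let $\theta$ be $\sum_l\theta_l$ times a cutoff in $C_c(B_0;[0,1])$ that equals $1$ on $Q_0$. Then $0\le\theta\le1$. Finally choose $\lambda\ge1$ with $\lambda^2c_2^2|Q_0|/2>C_0$.

Suppose that these images admit a minimizer, and put
\[
X_l=\{x\in Q_0:G\le N_l,\ W\le c_{l+1}^2\},\qquad Y_l=\{x\in Q_0:G>N_l,\ W>c_{l+2}^2\}.
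\]
By \eqref{varpi}, $|Y_l|\le2^{-l-2}|Q_0|$.

Let $x,y\in X_l$ differ only in the first coordinate, with $x_1$ and $y_1$ in the same interval of length $\ell_l$. By \eqref{entry}, $|p-\theta|\le c_{l+1}$ at both points. Also $0\le\sum_{i>l}\theta_i\le2c_{l+1}$. With \eqref{pH} and the choice of $\ell_l$, this gives $|\theta_l(x)-\theta_l(y)|\le5c_{l+1}$. Hence
\[
|x-y|\le5\ell_lc_{l+1}/c_l=2^{-l-2}\ell_l.
\]
By Fubini's theorem, $|X_l|\le2^{-l-2}|Q_0|$.

Almost every point of $Q_0$ with $W\le c_2^2$ belongs to some $X_l\cup Y_l$. Indeed, if $W>0$, choose $l$ with $c_{l+2}^2<W\le c_{l+1}^2$; if $W=0$, choose $l$ with $G\le N_l$. So these points have total measure at most $|Q_0|/2$, and
\[
H(v)\ge\lambda^2c_2^2|Q_0|/2>C_0.
\]
This contradicts \eqref{inf}.\qed

\begin{rem}
All competitors above were obtained by inserting piecewise smooth fields and changing the speed. Theorem \ref{B} therefore also holds if $H$ is minimized only over $\F\cap L^1(0,1;C^1_b(\R^3))$, or only over regular flows of $C^1$ diffeomorphisms.
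\end{rem}

\section{Proof of Theorem \ref{C}}

We regard functions on $\mathbb T^3$ as periodic functions on $\R^3$ and lift flows to $\R^3$. With norms taken over $\mathbb T^3$, the estimates \eqref{repr}--\eqref{tail} and Lemmas \ref{lag} and \ref{stab} hold with the same proofs.

Lemma \ref{tube} holds with $\Sigma=\mathbb T^3$ and $r_0=1/8$, but its test field must now be divergence-free. With $A=(1-\Delta)^s$ and $j\ge1$, take
\[
\phi_t=\curl(-\Delta)^{-1}A^{-1}\Delta_jf_t,\qquad z_t=\curl\phi_t,\qquad w_t=\curl(\chi_t\phi_t).
\]
The kernel of $f\mapsto\phi$ is the periodization of a kernel that satisfies \eqref{kernel}. So $z_t-w_t$ is again $O(2^{-jN})$ in every Sobolev norm, and $\|z_t\|_{H^s}\le C2^{-js}r^{-3/2}$. The field $Az_t-\Delta_jf_t$ is a gradient, hence orthogonal to $v_t$. Thus $\int v_t\cdot\Delta_jf_t=\int v_t\cdot Aw_t+O(2^{-js}\|v_t\|_{L^2})$, and the proof ends as before.

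\medskip
\noindent{\bf(i)} Measure-preserving flows satisfy \eqref{comp}. Hence the proof of Theorem \ref{A}(i) gives a minimizer.

Let $v$ be any minimizer. We no longer have \eqref{holder}, and we estimate instead the flux of particles into a tube. For a trajectory $\gamma(t)=\eta_t(x_0)$ put
\[
\Gamma(x_0)=\sup_{0<r\le1/4}\ \frac1r\int_0^1\avg_{B(\gamma(t),r)}|v_t-v_t(\gamma(t))|\,dt.
\]
By \eqref{pt} with $i=0$, $b=1$ and $n\to\infty$, the quantity $r^{-1}\avg_{B(x,r)}|u-u(x)|$ is at most the sum of $\M u(x)$ and the Hardy--Littlewood maximal function of $\M u$ at $x$. By \eqref{repr}, the maximal theorem and preservation of measure, $\Gamma$ is finite a.e. Fix $x_0$ such that $\gamma$ solves \eqref{ode} and $\Gamma=\Gamma(x_0)<\infty$.

Let $\rho\le1/8$, and define $Z$ by \eqref{Z} with the distance of the torus. Let $\chi_\rho$ be the periodization of $\chi(\cdot/\rho)$. For a.e.\ $x$,
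\[
1_Z(x)\le\chi_\rho(x-x_0)+\int_0^1\Big|\frac{d}{dt}\chi_\rho\big(\eta_t(x)-\gamma(t)\big)\Big|\,dt.
\]
Integrating in $x$ and using preservation of measure, we get
\[
|\eta_1(Z)|=|Z|\le C\rho^3+\frac C\rho\int_0^1\!\!\int_{B(\gamma(t),2\rho)}|v_t-v_t(\gamma(t))|\,dy\,dt\le C\rho^3(1+\Gamma).
\]

Let $w$ be a $\rho$-perturbation along $\gamma$, and let $a\in\R$. For a.e.\ $x\notin Z$, both $\eta_t[v](x)$ and $\eta_t[v+aw](x)$ are trajectories of $v+aw$. The function $\M(v+aw)$ is integrable along both, because the two flows preserve measure. By Lemma \ref{lag}(i), both curves are the limit of $\eta^n_t[v+aw](x)$. So they coincide, and so do their matrices $\Theta_t$. The same argument applies to the reversed fields outside $\eta_1(Z)$. Hence \eqref{disc} holds, and \eqref{almost} holds with
\[
\Lambda=C(1+\Gamma)^{1/2}.
\]

On the other hand, apply the mean value theorem to $\Delta_ju$ when $2^jr\le1$, and the triangle inequality when $2^jr>1$. This gives
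\[
\frac1r\avg_{B(x,r)}|u-u(x)|\le\M u(x)+\sum_{2^jr>1}2^j\avg_{B(x,r)}|\Delta_ju|.
\]
Since $s-3\eps>1$, the bounds \eqref{freq} and \eqref{Gbound} yield
\[
\Gamma+G(x_0)\le C(1+\Gamma)^{1/2}.
\]
As $\Gamma$ is finite, it follows that $\Gamma+G(x_0)\le C$, with $C$ independent of $x_0$.

Thus $G$ is essentially bounded. The estimates (ii) and (iii) of Lemma \ref{lag} hold on a set of full measure, and hence everywhere, since $\eta^n_t$ is smooth. By part (i) of that lemma, $\eta^n_t$ converges uniformly to a representative of $\eta_t$, whose gradient equals $\Theta_t$ a.e. This representative is a $C^\sigma$ bi-Lipschitz map of $\R^3$ that commutes with integer translations. It therefore induces a $C^\sigma$ diffeomorphism of $\mathbb T^3$.

\medskip
\noindent{\bf(ii)} We use the scaling of Bolza's classical example. Let $s=1$, $T=\lambda(I+e_1\otimes e_1)$ and $D=\lambda(I+e_2\otimes e_2)$. For $v\in\F$, the field $\tilde v_t(x)=\frac12v_t(2x)$ has flow $\frac12\eta_t(2x)$ and linearization $\Theta_t(2x)$. The images are constant, so the mismatch term is unchanged. The term $\int_0^1\|\nabla v_t\|_{L^2}^2\,dt$ is unchanged too. Hence
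\[
H(\tilde v)=H(v)-\frac34\int_0^1\|v_t\|_{L^2}^2\,dt,
\]
and only $v=0$ can be a minimizer.

Let $u(x)=\frac\pi2\zeta(|x|)\,e_3\times x$, extended periodically, where $\zeta$ is smooth, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac14+\delta,\infty)$. This field is divergence-free, and its time-one map rotates $B(0,\frac14)$ by a right angle. So $T\diamond h=D$ on that ball. For a small fixed $\delta>0$ we get $H(u)\le H(0)-c\lambda^2+\|u\|_\F^2$, with $c>0$ independent of $\lambda$. For large $\lambda$, the field $v=0$ is therefore not a minimizer either.\qed

\end{document}
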